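\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1 | #2\rangle}
\newcommand{\X}{\mathbf X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{The Time--Accuracy Trade-off for Projection Maximization with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ vectors in a Hilbert space, a target vector, and a matroid of rank $K$, one wants an independent set whose span captures as much of the target as possible. This problem is easy for orthogonal vectors and intractable in general. We determine how its cost grows between these extremes. Suppose that each vector makes an angle of at least $\phi_*$ with the span of the others. We show that, for every matroid and every $\alpha\in(0,1)$, an $\alpha$-approximation can be found deterministically in time $n^{O(1+m)}$, where $m=\min\{K,\ \alpha K\cot^2\phi_*/(1-\alpha)^2\}$. Under the Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors, already for uniform matroids. In particular, there is a polynomial-time approximation scheme when $\cos\phi_*=O(K^{-1/2})$, and otherwise no constant ratio is achievable in polynomial time. At a fixed angle, the best polynomial-time ratio has order exactly $1/K$. For overcomplete ground sets, we use the weaker principal angle $\phi$ of Wang, Zhang, Chong, Pezeshki, and Scharf. There we obtain the optimal order of the polynomial-time ratio, and an approximation scheme whose exponent is $K\cot^2\phi$ up to logarithmic factors.
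\end{abstract}

\section{Introduction}
Let $X=\{x_1,\ldots,x_n\}$ be a ground set of nonzero vectors in a real Hilbert space, let $\eta$ be a vector of interest, and let $(X,I)$ be a matroid of rank $K$. Write $\mathcal P_\eta(E)$ for the projection of $\eta$ onto $\spn(E)$. We study the problem
\begin{align}
\begin{array}{l}
\text{maximize } f(E)=\|\mathcal P_\eta(E)\|^2\\
\text{subject to } E\in I.
\end{array}
\label{obj}
\end{align}
A set $S\in I$ is an \emph{$\alpha$-approximation} if $f(S)\ge\alpha f(O)$ for all $O\in I$. The residual error of $E$ is $\err(E)=\|\eta\|^2-f(E)$.

Wang, Zhang, Chong, Pezeshki, and Scharf \cite{source} proposed to measure the difficulty of \eqref{obj} by a \emph{principal angle} $\phi$: the least angle between an element of $X$ and the span of at most $2K-2$ other elements. They proved performance bounds for forward regression and orthogonal matching pursuit. Expressed through the angle, these bounds decay exponentially in $K\cos\phi$. Their work raises a question that is not tied to any one algorithm. How close to orthogonal must the ground set be for \eqref{obj} to be tractable, and what accuracy can be reached in a given time?

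Besides $\phi$, we use the angle $\phi_i$ between $x_i$ and the span of \emph{all} other elements. We put
\[
\phi_*=\min_i\phi_i\le\phi,\qquad \tau(E)=\sum_{x_i\in E}\cot^2\phi_i,
\]
and call $\phi_*$ the \emph{global angle}.

\subsection{Motivating Examples}
These angles have familiar meanings in applications of \eqref{obj}.
\begin{enumerate}
\item Best Subset Regression.

If the $x_i$ are centered predictors and $\eta$ is a standardized response, then $f(E)$ is the $R^2$ of the model $E$. The number $1+\cot^2\phi_i$ is the \emph{variance inflation factor} of $x_i$, a standard collinearity diagnostic. All these factors can be computed with one matrix inversion.

\item Sensor Selection.

If the $x_i$ are zero-mean sensor outputs, then $\err(E)$ is the mean squared error of the best linear estimator of $\eta$ from $E$. Suppose that each output contains an independent noise term and has signal-to-noise ratio $r_i$. Then $\cot^2\phi_i\le r_i$, however the signals are correlated.

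\item Sparse Approximation.

An overcomplete dictionary has $\phi_*=0$, but $\phi$ may still be close to $\pi/2$. For example, if the mutual coherence is at most $1/(4K)$, then Gershgorin's theorem gives $\cos^2\phi\le1/(4K)$.
\end{enumerate}

\subsection{Main Contributions}
We show that the cost of an $\alpha$-approximation is governed by the single number
\begin{equation}
m=\min\left\{K,\ \frac{\alpha}{(1-\alpha)^2}\,K\cot^2\phi_*\right\}.
\label{exponent}
\end{equation}
Time $n^{O(1+m)}$ suffices for every matroid (Theorem~\ref{thm:global}). Under the Exponential Time Hypothesis (ETH), the exponent cannot be improved by more than logarithmic factors, even for uniform matroids (Theorem~\ref{thm:hard}). This covers ratios from order $1/K$ up to $1-o(1)$. The algorithmic guarantee in fact depends only on the angles of the elements of the optimal set, and it holds for the residual error as well.

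Two thresholds follow (Corollary~\ref{cor}). First, the problem passes from having an approximation scheme to having no constant-factor approximation at $\cos\phi_*\asymp K^{-1/2}$. Second, at a fixed angle, the best ratio achievable in polynomial time has order $1/K$. To our knowledge, the scheme and the lower bounds are new even for ordinary best subset regression.

When only the principal angle $\phi$ is controlled, we obtain the ratio $\Omega(1/(1+K\cot^2\phi))$ in polynomial time for every matroid. We also obtain any fixed ratio below $1$ with exponent $K\cot^2\phi$, up to logarithmic factors (Theorem~\ref{thm:local}). Since $\phi\ge\phi_*$, the same lower bounds apply to both statements.

The main idea is to cover the space of coefficient vectors by a small number of convex cells. Inside each cell, the non-orthogonal part of the objective is nearly affine. The problem then behaves like an orthogonal one, and its convex relaxation can be rounded with little loss.

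\section{Angles, Matroid, and Related Work}
Neither $f$ nor the angles change when the $x_i$ are rescaled, so we take $\|x_i\|=1$ unless stated otherwise. We identify $x_i$ with $i$ and write $\X w=\sum_iw_ix_i$. Let $C$ be the Gram matrix of $X$, and put $H=C-\Id$. Thus
\begin{equation}
\|\X w\|^2=\|w\|_2^2+w^THw.
\label{split}
\end{equation}
The input consists of the rational Gram matrix of $X\cup\{\eta\}$, before normalization, and an independence oracle. Running times omit a fixed polynomial factor in the input length.

The \emph{matroid polytope} $P(I)$ is the convex hull of the indicator vectors $1_E$, $E\in I$. For $y\in P(I)$ and $w\in\mathbb R^n$, define
\[
V(w,y)=\sum_i\frac{w_i^2}{y_i}-\|w\|_2^2\ \ge0.
\]
Here $0/0=0$, and $w_i^2/0=\infty$ for $w_i\neq0$. With these conventions, $w_i^2/y_i$ is a closed convex function of $(w_i,y_i)$. If $z$ is supported in $O$, then $V(z,1_O)=0$.

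We use \emph{pipage rounding} \cite{AS,CCPV}, which moves any point of $P(I)$ to a vertex in polynomial time. Each step finds a segment in $P(I)$ through the current point and moves to either endpoint, as we choose. The segment has direction $e_i$ or $e_i-e_j$, where the coordinates involved lie strictly between $0$ and $1$.

\begin{Lemma}\label{lem:round}
Let $a_1,\ldots,a_n$ be vectors of norm at most $1$, let $\ell\in\mathbb R^n$, and put $g(w)=\|\sum_iw_ia_i\|^2+\ell^Tw$. Let $y\in P(I)$ and $\mu\ge0$. Suppose that $|\ip{a_i}{a_j}|\le\mu$ whenever $i\ne j$ and $y_i,y_j\in(0,1)$. Given $w$ with $V(w,y)<\infty$, one can find in polynomial time a vector $w'$ whose support belongs to $I$, such that
\[
g(w')\le g(w)+(1+\mu)V(w,y).
\]
\end{Lemma}
\begin{IEEEproof}
Put $u_i=w_i/y_i$ and
\[
G(t)=g(t_1u_1,\ldots,t_nu_n)+(1+\mu)\sum_iu_i^2t_i(1-t_i).
\]
Then $G(y)$ is the right-hand side of the claim. For fractional coordinates $i\neq j$, we have $\|u_ia_i-u_ja_j\|^2\le(1+\mu)(u_i^2+u_j^2)$. Hence $G$ is concave along $e_i-e_j$, and it is also concave along $e_i$. At each pipage step, some endpoint therefore does not increase $G$. At the final vertex $t$, the second term of $G$ vanishes, and we take $w'_i=t_iu_i$.
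\end{IEEEproof}

\subsection{Related Work}
For a general matroid and $\cos\phi<1/2$, the results of \cite{source} give forward regression the ratio $1/(1+(1-2\cos\phi)^{-(2K-1)})$. This is bounded away from zero only when $\cos\phi=O(1/K)$. For an orthogonal ground set, $f$ is additive, and the greedy algorithm is exact on every matroid \cite{Edmonds}. (The four-element family used in \cite[Sec.~IV]{source} to suggest otherwise does not have the augmentation property.)

Most other guarantees use the submodularity ratio $\gamma_0$, which is at least the smallest eigenvalue $\lambda$ of a Gram matrix of $2K$ elements. Das and Kempe \cite{DK11} proved the ratio $1-e^{-\gamma_0}$ for forward regression on uniform matroids. For general matroids, Chen, Feldman, and Karbasi \cite{CFK} obtained $(1+1/\gamma_0)^{-2}$, which Fu \emph{et al.} \cite{Fu} recently improved. Thiery and Ward \cite{TW} obtained $\lambda^2/(1+\lambda^2)$, and a further ratio that tends to $1-1/e$ as $\lambda\to1$. The plain greedy algorithm has no rank-independent guarantee for general weakly submodular functions on matroids \cite{WF,ZFCQT}. Each of these ratios is determined by the instance and does not improve with more running time. Exact and nearly exact algorithms are known for special covariance patterns, such as trees and bands \cite{DK08}. We assume no such pattern.

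Without conditioning assumptions, sparse regression is NP-hard \cite{Nat} and hard to approximate \cite{FKT}. Lin, Mirrokni, and Woodruff \cite{LMW} proved, under a Small-Set Expansion hypothesis, a lower bound on the extra sparsity needed as a function of the condition number. Our lower bounds keep the sparsity fixed and relate the ratio and the running time to the angle.

We use several known tools. Guessing a gradient in order to linearize a quadratic objective is the method of Arora, Karger, and Karpinski \cite{AKK}; see also Barman \cite{Barman}. Building covers from perceptron-type mistake bounds is due to Zhang \cite{TZhang}. The terms $w_i^2/y_i$ come from perspective relaxations \cite{FG,PWE}. The $\ell_1$ argument in Lemma~\ref{lem:anchor} follows the analysis of the Dantzig selector \cite{CT}.

\subsection{Geometric Interpretation of the Exponent}
The angles control the rows of $H$ relative to the norm $\|\X w\|$.

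\begin{Lemma}\label{lem:dual}
Let $i\notin E$, and let $\psi>0$ be the angle between $x_i$ and $\spn(E)$. There is a vector $d$ with $\|d\|=\cot\psi$ such that $(Hw)_i=\ip{d}{\X w}$ for every $w$ supported in $E\cup\{i\}$.
\end{Lemma}
\begin{IEEEproof}
Let $x^*$ be the component of $x_i$ orthogonal to $\spn(E)$, divided by $\sin^2\psi$. Then $\ip{x^*}{\X w}=w_i$ and $\|x^*\|^2=1/\sin^2\psi$. Take $d=x_i-x^*$. Its squared norm is $1-2+1/\sin^2\psi=\cot^2\psi$.
\end{IEEEproof}

The exponent \eqref{exponent} has a spectral meaning. Suppose that $\tau(E)<\infty$, and let $\lambda_j$ be the eigenvalues of the Gram matrix $C_E$ of $E$. Since $(C_E^{-1})_{ii}\le1/\sin^2\phi_i$, we have
\begin{equation}
\sum_j\frac{(1-\lambda_j)^2}{\lambda_j}=\operatorname{tr}(C_E+C_E^{-1}-2\,\Id)\le\tau(E).
\label{trace}
\end{equation}
Thus a feasible Gram matrix has at most $m$ eigenvalues below $\alpha$. The corresponding eigenvectors depend on the unknown set $E$, so they cannot be enumerated directly.

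\section{Results for Uniform Matroid}
In this section, the feasible sets are all sets up to a given cardinality. By \eqref{trace} and \cite{DK11}, forward regression achieves a ratio of order at least $1/(1+K\cot^2\phi_*)$.

It can do this badly. Let $K\ge2$ and $0<\lambda<1$, and let $J$ denote the all-ones matrix. Take $K$ unnormalized vectors with Gram matrix $\Id-(1-\lambda)J/K$, each having inner product $1$ with $\eta$. Add $K$ orthonormal vectors that are orthogonal to these and have inner product $\sqrt3$ with $\eta$. Then $K\cot^2\phi_*\le1/\lambda$. A single vector of the first kind gains at most $2$. Forward regression and orthogonal matching pursuit therefore select the second kind and obtain $3K$, whereas the first kind yields $K/\lambda$.

We now give lower bounds for all algorithms. Let $\theta(K)>0$ and $\alpha(K)\in(0,1)$ be rational-valued functions computable in time polynomial in $K$. In the problem $\mathrm{PM}(\theta,\alpha)$, we are given $K$ in unary and an instance of \eqref{obj} of rank at most $K$ with $\cot^2\phi_*\le\theta(K)$. We must return an $\alpha(K)$-approximation. Put
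\[
m(K)=\min\left\{K,\ \frac{\alpha(K)\,K\,\theta(K)}{(1-\alpha(K))^2}\right\}.
\]
Call $m$ \emph{regular} if $m(K+1)\le2m(K)$ for all large $K$. Recall that ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $2^{cN}$.

\begin{Theorem}[Uniform matroid]\label{thm:hard}
There is an absolute constant $b$ such that the following hold for $\mathrm{PM}(\theta,\alpha)$ restricted to uniform matroids.
\begin{enumerate}
\item If $m(K)\ge K^\epsilon$ for some $\epsilon>0$ and all large $K$, then the problem is NP-hard.
\item Assume ETH. If $m$ is regular and $m(K)\ge\log^2K$ for all large $K$, then the problem cannot be solved in time $2^{m/\log^b(2+m)}$.
\item Assume ETH. If $\sup_K\alpha(K)<1$ and $m$ is unbounded, then the problem cannot be solved in polynomial time. If $m$ is also regular, it cannot be solved in time $n^{m/\log^b(2+m)}$.
\end{enumerate}
\end{Theorem}

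The proof is given in Appendix~\ref{app:hard}. By part 3, as a function of $K$ and $\phi_*$, the worst-case ratio of forward regression on uniform matroids has the best order possible in polynomial time.

\section{Results for General Matroid}
We now give matching algorithms for arbitrary matroids, uniform or not. We first solve the problem within one cell, and then construct covers by cells.

\subsection{Optimization Within a Cell}
We treat two objectives together. Each is described by a vector $\xi$ and an affine set $\mathcal A\subset\mathbb R^n$. To a comparison set $O\in I$, we associate a vector $z\in\mathcal A$ supported in $O$, and we put $\sigma=\|\X z-\xi\|$.
\begin{itemize}
\item In \emph{projection mode}, $\xi=0$ and $\mathcal A=\{w:\ip{\eta}{\X w}=1\}$. We may assume that $f(O)>0$. We take $\X z=\mathcal P_\eta(O)/f(O)$, so that $\sigma^2=1/f(O)$.
\item In \emph{residual mode}, $\xi=\eta$ and $\mathcal A=\mathbb R^n$. We take $\X z=\mathcal P_\eta(O)$, so that $\sigma^2=\err(O)$.
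\end{itemize}
By Cramer's rule, either $\sigma=0$ or $|\log\sigma|$ is polynomially bounded in the input length. Hence there is a list $\mathcal S$ of polynomially many scales which contains, for every $O$, a number $s$ with
\begin{equation}
\sigma^2\le s^2\le1.1\,\sigma^2.
\label{scale}
\end{equation}

Fix weights $c_1,\ldots,c_n\ge0$, and write $|w|_c=\sum_ic_i|w_i|$. A closed convex set $\mathcal K\subset\mathcal A$ is an \emph{$(s,\rho)$-cell} if every difference $\Delta$ of two of its points satisfies
\[
\|\X\Delta\|\le2s\qquad\text{and}\qquad|(H\Delta)_i|\le2\rho c_i\quad\text{for all }i.
\]
For such a difference, \eqref{split} gives
\begin{equation}
|\Delta^TH\Delta|\le2\rho|\Delta|_c,\qquad \|\Delta\|_2^2\le4s^2+2\rho|\Delta|_c.
\label{cell}
\end{equation}
In particular, cells are compact. An \emph{anchor} of a nonempty cell $\mathcal K$ is a minimizer $w^0$ of $|w|_c$ over $\mathcal K$. Every sparse point of a cell is close to its anchor.

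\begin{Lemma}\label{lem:anchor}
Let $\mathcal K$ be an $(s,\rho)$-cell with anchor $w^0$. If $z\in\mathcal K$ is supported in $O$ and $\sum_{i\in O}c_i^2\le\tau$, then
\[
|z-w^0|_c\le4s\sqrt\tau+8\rho\tau.
\]
\end{Lemma}
\begin{IEEEproof}
Put $\Delta=w^0-z$. Since $|z+\Delta|_c\le|z|_c$, we have $\sum_{i\notin O}c_i|\Delta_i|\le\sum_{i\in O}c_i|\Delta_i|$. The Cauchy--Schwarz inequality then gives $|\Delta|_c\le2\sqrt\tau\|\Delta\|_2$. By \eqref{cell}, $\|\Delta\|_2^2\le4s^2+4\rho\sqrt\tau\|\Delta\|_2$. Hence $\|\Delta\|_2\le2s+4\rho\sqrt\tau$, and the claim follows.
\end{IEEEproof}

In view of Lemma~\ref{lem:round}, we would like to minimize $\|\X w-\xi\|^2+V(w,y)$. This function is not convex in general. We add a correction centered at the anchor:
\begin{align*}
R(w)&=2\rho|w-w^0|_c-(w-w^0)^TH(w-w^0),\\
\Psi(w,y)&=\|\X w-\xi\|^2+V(w,y)+R(w).
\end{align*}
By \eqref{split}, the three quadratic forms in $w$ cancel. What remains is
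\[
\Psi(w,y)=\sum_i\frac{w_i^2}{y_i}+2\rho|w-w^0|_c+(\text{an affine function of }w),
\]
so $\Psi$ is convex. Moreover, \eqref{cell} gives
\begin{equation}
0\le R(w)\le4\rho|w-w^0|_c\qquad\text{for }w\in\mathcal K.
\label{R}
\end{equation}

Algorithm~\ref{alg:cell} minimizes $\Psi$ and rounds the result. It also takes a face $F$ of $P(I)$ and a number $\mu$. We call $\mu$ \emph{valid for $F$} if $|\ip{x_i}{x_j}|\le\mu$ whenever $y\in F$, $i\neq j$, and $y_i,y_j\in(0,1)$. If a program is infeasible or has infinite value, the algorithm returns the empty set.

\begin{algorithm}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A mode, an $(s,\rho)$-cell $\mathcal K$, a face $F$ of $P(I)$, and $\mu\ge 0$ valid for $F$.}
\Output{A set $S\in I$.}
$w^0\leftarrow\argmin_{w\in\mathcal K}|w|_c$\;
$(w,y)\leftarrow\argmin_{\mathcal K\times F}\Psi$\;
$B\leftarrow\|\X w-\xi\|^2+(1+\mu)V(w,y)$\;
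In projection mode, replace $w$ by $w/B$\;
Apply Lemma~\ref{lem:round} with $g(w)=\|\X w\|^2-2\ip{\eta}{\X w}$, and return the support $S$ of $w'$\;
\caption{Optimization Within a Cell}
\label{alg:cell}
\end{algorithm}

\begin{Lemma}\label{lem:solve}
Let $O$, $z$, and $\sigma$ be as above, with $\sum_{i\in O}c_i^2\le\tau$. Suppose that \eqref{scale} holds, $z\in\mathcal K$, and $1_O\in F$. Suppose also that
\[
\rho\sqrt\tau\le\gamma s\qquad\text{and}\qquad\mu\le\min\{1,\gamma\}.
\]
Then the output of Algorithm~\ref{alg:cell} satisfies $f(S)\ge(1+10\gamma)^{-2}f(O)$ in projection mode, and $\err(S)\le(1+10\gamma)^2\err(O)$ in residual mode.
\end{Lemma}
\begin{IEEEproof}
By \eqref{R} and Lemma~\ref{lem:anchor}, the minimizer in line 2 satisfies
\begin{align*}
\|\X w-\xi\|^2+V(w,y)&\le\Psi(w,y)\le\Psi(z,1_O)=\sigma^2+R(z)\\
&\le\sigma^2+16\rho s\sqrt\tau+32\rho^2\tau
\le(1+17.6\gamma+35.2\gamma^2)\sigma^2.
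\end{align*}
Multiply by $1+\mu$. Use $\mu\le\gamma$ on the first two terms and $\mu\le1$ on the third. This gives
\begin{equation}
B\le(1+18.6\gamma+88\gamma^2)\sigma^2\le(1+10\gamma)^2\sigma^2.
\label{B}
\end{equation}
Note that $\err(S)\le\|\eta-\X w'\|^2=\|\eta\|^2+g(w')$. In residual mode, Lemma~\ref{lem:round} therefore gives $\err(S)\le B$.

In projection mode, $\ip{\eta}{\X w}=1$ before line 4. Hence $B>0$, and
\[
g(w/B)+(1+\mu)V(w/B,y)=\frac{B}{B^2}-\frac2B=-\frac1B.
\]
Lemma~\ref{lem:round} now gives $f(S)\ge1/B$. In both modes, the claim follows from \eqref{B}.
\end{IEEEproof}

\emph{Remark on precision.} The proofs treat convex programs as solved exactly. In the bit model, one relaxes the cell constraints by an exponentially small amount and solves to exponentially small error by the ellipsoid method \cite{GLS}. When $\gamma\sigma>0$, the slack in \eqref{B} absorbs the errors. When $\gamma\sigma=0$, they can be made smaller than the least gap between distinct values of $f$.

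\subsection{Global Angle Scenario}
Our main algorithmic result needs no assumption on the ground set.

\begin{Theorem}[General matroid]\label{thm:global}
For every integer $r\ge1$, a deterministic algorithm running in time $n^{O(r)}$ finds $S,S'\in I$ such that, for every $O\in I$ with $\tau(O)<\infty$,
\[
f(S)\ge\left(1+10\sqrt{\tau(O)/r}\right)^{-2}f(O),\qquad
\err(S')\le\left(1+10\sqrt{\tau(O)/r}\right)^{2}\err(O).
\]
In particular, an $\alpha$-approximation can be found in time $n^{O(1+m)}$, with $m$ as in \eqref{exponent}.
\end{Theorem}

The proof is given in Appendix~\ref{app:global}. When $\alpha$ is bounded away from $1$, the function $m(K)$ is bounded exactly when $\alpha(K)K\theta(K)$ is. Theorems~\ref{thm:hard} and~\ref{thm:global} therefore give a dichotomy.

\begin{Cor}\label{cor}
Assume ETH, and let $\sup_K\alpha(K)<1$. Then $\mathrm{PM}(\theta,\alpha)$ is solvable in polynomial time if and only if $\alpha(K)K\theta(K)$ is bounded. This holds both for uniform matroids and for all matroids. In particular:
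\begin{enumerate}
\item If $K\theta(K)$ is bounded, then there is a polynomial-time approximation scheme. Otherwise, no constant ratio is achievable in polynomial time.
\item If $\theta$ is a positive constant, then the ratio $\min\{1/2,c/K\}$ is achievable in polynomial time for every constant $c$, but no ratio $\omega(1/K)$ is.
\end{enumerate}
\end{Cor}

Without ETH, part 1 of Theorem~\ref{thm:hard} still shows that the ratio $K^{-1+\epsilon}$, for $0<\epsilon<1$, is NP-hard to achieve at every fixed angle below $\pi/2$.

\subsection{Principal Angle Scenario}
Finally, we assume only that the principal angle $\phi$ of \cite{source} is positive. This allows $X$ to be overcomplete.

\begin{Theorem}[General matroid]\label{thm:local}
Let $K\ge2$. Suppose that the principal angle is at least a given $\phi>0$, and put $\tau=K\cot^2\phi$.
\begin{enumerate}
\item A $(1+10\sqrt\tau)^{-2}$-approximation can be found in deterministic polynomial time.
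\item For every $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximation can be found in deterministic time $n^{O(1+D)}$, where
\[
D=\tau\left(\epsilon^{-2}+\log(2+\tau)\right)\log n.
\]
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:local}. It uses the angle condition only for spans of at most $K$ elements. Since $\phi\ge\phi_*$, Theorem~\ref{thm:hard} shows under ETH that the ratio in part 1 has the optimal order. It also shows that the exponent in part 2 is optimal up to logarithmic factors when $\tau/\epsilon^2\le K$.

\section{Conclusions}
The number $\alpha K\cot^2\phi_*/(1-\alpha)^2$ bounds how many eigenvalues of a feasible Gram matrix can lie below $\alpha$. We have shown that, when capped at $K$, it is also the exponent of the time needed for an $\alpha$-approximation, up to logarithmic factors and assuming ETH. Passing from uniform to arbitrary matroids does not change this exponent.

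The constants in our algorithms are large, and we make no claim of practical efficiency. The lower bounds concern the objective \eqref{obj}; we have not proved matching bounds for the residual error. Under the principal angle alone, we have determined the two ends of the trade-off. The intermediate ratios, and whether the factor $\log n$ in Theorem~\ref{thm:local} is needed, remain open.

\appendices

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
A \emph{2-CSP} has variables that take values in an alphabet of size $q\ge2$, and $k$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. The \emph{$\delta$-gap problem} is to distinguish satisfiable instances from instances in which every assignment violates at least $\delta k$ constraints. We use two published results. They hold for some absolute constants $\delta\in(0,1)$, $q_0$, and $b_0$.
\begin{itemize}
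\item[(a)] For $q=q_0$, the $\delta$-gap problem is NP-hard, and under ETH it cannot be solved in time $2^{k/\log^{b_0}k}$. This is the quasi-linear PCP theorem \cite{Dinur} combined with the sparsification lemma \cite{IPZ}.
\item[(b)] Under ETH, the $\delta$-gap problem cannot be solved in time $h(k)q^{O(1)}$ \cite{GLRSW}, or even in time $h(k)q^{k/\log^{b_0}k}$ \cite{BKM}, for any computable function $h$.
\end{itemize}

\begin{IEEEproof}
We encode a 2-CSP by a quadratic form. We then spread each coordinate over $M$ vectors, which preserves the gap and reduces $\cot^2\phi_*$ by a factor of $M$.

\emph{Step 1: The quadratic form.} Introduce a coordinate $w_{e,a}$ for each constraint $e$ and each pair $a$ that $e$ allows. There are at most $kq^2$ coordinates. Put $s_e=\sum_aw_{e,a}$, and let $\bar s$ be the average of the $s_e$. For a variable $v$ of $e$, put
\[
w_e^v=\sum_aw_{e,a}1_{a_v}\in\mathbb R^q,
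\]
where $1_{a_v}$ is the standard basis vector of the value that $a$ gives to $v$. Let $\bar w^v$ be the average of $w_e^v$ over the constraints containing $v$. Define a positive semidefinite matrix $L$ by
\[
w^TLw=\frac13\sum_eQ_e,\qquad Q_e=(s_e-\bar s)^2+\sum_{v\in e}\|w_e^v-\bar w^v\|_2^2.
\]
Subtracting an average does not increase a sum of squares, so $3w^TLw\le\sum_e(s_e^2+\sum_{v\in e}\|w_e^v\|_2^2)$. Hence
\[
L_{ii}\le1,\qquad\|L\|\le(q^2+2q)/3\le q^2.
\]
A satisfying assignment gives a $0$--$1$ vector $z$ with $k$ ones and $z^TLz=0$.

\emph{Step 2: Soundness.} Suppose that every assignment violates at least $\delta k$ constraints. We claim that
\begin{equation}
w^TLw\ge\frac{\delta}{12k}\Big(\sum_iw_i\Big)^2
\label{sound}
\end{equation}
whenever $w$ has at most $k$ nonzero entries.

By homogeneity, assume that $\sum_iw_i=k$, so that $\bar s=1$. Call $e$ empty, single, or multiple according to whether zero, one, or several of the $w_{e,a}$ are nonzero. Since $w$ has at most $k$ nonzero entries, there are no more multiple constraints than empty ones. Each empty constraint has $Q_e\ge1$.

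Assign to each variable $v$ a value whose basis vector is nearest to $\bar w^v$. Suppose that $e$ is single, with nonzero entry $w_{e,a}$, and that $Q_e<1/4$. For both $v\in e$,
\[
\|1_{a_v}-\bar w^v\|_2\le|1-s_e|+\|w_e^v-\bar w^v\|_2\le\sqrt{2Q_e}<1/\sqrt2.
\]
Distinct basis vectors are at distance $\sqrt2$, so $v$ receives the value $a_v$. Thus $e$ is satisfied. Counting the remaining constraints gives
\[
\delta k\le2\sum_{e\text{ empty}}Q_e+4\sum_{e\text{ single}}Q_e\le12\,w^TLw,
\]
which proves \eqref{sound}.

We also need a fractional version. Let $y$ have entries in $[0,1]$ with $\sum_iy_i\le k$, and let $w$ be any vector with $\sum_iw_i=k$. Apply Lemma~\ref{lem:round} to the uniform matroid of rank $k$, with $\mu=1$ and $g(w)=w^TLw-(\delta/6)\sum_iw_i$. By \eqref{sound}, $g(w')\ge-\delta k/12$. Hence $w^TLw+2V(w,y)\ge\delta k/12$, and so
\begin{equation}
w^TLw+V(w,y)\ge\delta k/24.
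\label{fsound}
\end{equation}

\emph{Step 3: The instance and its gap.} Given $\alpha\in(0,1)$ and an integer $M\ge1$, put
\[
\Gamma=\frac{48}{\delta},\qquad t=\Gamma\,\frac{1-\alpha}{\alpha},\qquad\lambda=\frac1{1+t},\qquad C_0=\lambda\,\Id+(1-\lambda)L.
\]
The ground set has $M$ unnormalized vectors for each coordinate of $L$. Its Gram matrix is
\[
C=\Id+(C_0-\Id)\otimes J/M,
\]
where $J$ is the $M\times M$ all-ones matrix. Since $J/M$ is an orthogonal projection, $C$ is positive definite and $C^{-1}=\Id+(C_0^{-1}-\Id)\otimes J/M$. Let $\eta$ be the vector in $\spn(X)$ that has inner product $1$ with every element. The matroid is uniform of rank $kM$.

Write coefficient vectors as arrays $W=(W_{ij})$, with $1\le j\le M$. Then $f(E)$ is the maximum of $(\sum W_{ij})^2/W^TCW$ over nonzero $W$ supported in $E$. If $w_i$ denotes the mean of row $i$, then
\[
W^TCW=\|W\|_2^2+M(1-\lambda)(w^TLw-\|w\|_2^2).
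\]
In the satisfiable case, take $W_{ij}=z_i$. Then $W^TCW=\lambda kM$, so the optimum is at least $kM/\lambda$.

In the other case, let $W$ have at most $kM$ nonzero entries, scaled so that $\sum_iw_i=k$. Let $My_i$ be the number of nonzero entries in row $i$. Two applications of the Cauchy--Schwarz inequality give $\|W\|_2^2\ge M\sum_iw_i^2/y_i$ and $\sum_iw_i^2/y_i\ge k$. Together with \eqref{fsound}, these yield
\begin{align*}
\frac{W^TCW}{M}&\ge\lambda\sum_i\frac{w_i^2}{y_i}+(1-\lambda)\big(w^TLw+V(w,y)\big)\\
&\ge\lambda k\Big(1+\frac{t\delta}{24}\Big)=\lambda k\,\frac{2-\alpha}{\alpha}.
\end{align*}
The optimum is therefore strictly less than $\alpha kM/\lambda$. Hence an $\alpha$-approximation decides the gap problem.

\emph{Step 4: The angle.} Fix a vector in row $i$, and put $\beta=1-(C_0)_{ii}$ and $\beta'=(C_0^{-1})_{ii}-1$. Both are nonnegative, because $(C_0)_{ii}\le1$ and $(C_0)_{ii}(C_0^{-1})_{ii}\ge1$. The squared cotangent of the angle of this vector is the product of its diagonal entries in $C$ and $C^{-1}$, minus $1$. It equals
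\[
(1-\beta/M)(1+\beta'/M)-1\le(\beta'-\beta)/M.
\]
Since $C_0\succeq\lambda\,\Id$, we have $\beta'-\beta\le1/\lambda-1=t$. We also have
\[
\beta'-\beta=\big((C_0-\Id)C_0^{-1}(C_0-\Id)\big)_{ii}
\le\frac{(1-\lambda)^2}{\lambda}\big((L-\Id)^2\big)_{ii}\le t(1-\lambda)q^2,
\]
where the last step uses $(L^2)_{ii}\le q^2L_{ii}$ and $L_{ii}\le1$. Finally, $1-\lambda=t/(1+t)\le\Gamma(1-\alpha)$. Combining these bounds gives
\begin{equation}
\cot^2\phi_*\le\frac AM\cdot\frac{(1-\alpha)^2}{\alpha}
\qquad\text{for any }A\ge\min\Big\{\frac{\Gamma}{1-\alpha},\ \Gamma^2q^2\Big\}.
\label{angle}
\end{equation}

\emph{Step 5: Choice of parameters.} For parts 1 and 2, start from (a) and take $A=\Gamma^2q_0^2$. For part 3, start from (b) and take $A=\lceil\Gamma/(1-\sup\alpha)\rceil$. In both cases, $A$ is a constant.

Let $K$ be the least integer with $m(K)\ge2Ak$. Then $K\ge k$, so $M=\lfloor K/k\rfloor\ge K/(2k)$. Build the instance with this $M$ and with $\alpha=\alpha(K)$. Its rank is at most $K$, it has at most $q^2K$ vectors, and it is constructed in time polynomial in $q$ and $K$. By \eqref{angle},
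\[
\cot^2\phi_*\le\frac{m(K)}K\cdot\frac{(1-\alpha)^2}{\alpha}\le\theta(K).
\]
It is thus an instance of $\mathrm{PM}(\theta,\alpha)$. If $m$ is regular, then $m(K)\le4Ak$ for large $k$. Take $b=b_0+1$.

In part 1, $K$ is polynomial in $k$, which proves NP-hardness. In part 2, $K\le2^{O(\sqrt k)}$. The stated running time would solve the gap problem in time $2^{O(k/\log^bk+\sqrt k)}$, contrary to (a). In part 3, $K$ is a computable function of $k$ alone. The two stated running times would solve the gap problem in time $h(k)q^{O(1)}$ and $h(k)q^{O(1+k/\log^bk)}$, respectively, contrary to (b).
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
\begin{IEEEproof}
Delete every element with $\phi_i=0$. No set with $\tau(O)<\infty$ contains such an element, and deletion can only increase the other angles. We may thus assume that all the weights $c_i=\cot\phi_i$ are finite.

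Lemma~\ref{lem:dual}, with $E=X\setminus\{i\}$, gives unit vectors $d_i$ such that
\begin{equation}
(Hw)_i=c_i\ip{d_i}{\X w}\qquad\text{for all }w\in\mathbb R^n.
\label{factor}
\end{equation}
(If $c_i=0$, take $d_i=x_i$.)

\emph{The cover.} For $s\in\mathcal S$, put $\rho=s/\sqrt r$. For each $p\in\mathbb Z^n$ with $\|p\|_1\le r$, define
\[
\mathcal K_{s,p}=\Big\{w\in\mathcal A:\ \|\X w-\xi\|\le s,\ \ \Big|\Big\langle d_i\,\Big|\,\X w-\xi-\rho\sum_jp_jd_j\Big\rangle\Big|\le\rho\ \text{ for all }i\Big\}.
\]
There are at most $(2n+1)^r$ choices of $p$. By \eqref{factor}, each of these sets is an $(s,\rho)$-cell.

These cells cover $\{w\in\mathcal A:\|\X w-\xi\|\le s\}$. To see this, start with $v=\X w-\xi$. While some $i$ has $|\ip{d_i}{v}|>\rho$, subtract $\rho\operatorname{sign}(\ip{d_i}{v})\,d_i$ from $v$. Each step lowers $\|v\|^2$ by more than $\rho^2=s^2/r$, so there are at most $r$ steps. (If $s=0$, there are none.) The signed counts of the indices used form the required $p$.

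\emph{The faces.} For each $T\in I$ with exactly $r$ elements, put $c_T=\min_{i\in T}c_i$ and
\[
F_T=\{y\in P(I):\ y_i=1\text{ for }i\in T,\ \ y_i=0\text{ for }i\notin T\text{ with }c_i>c_T\}.
\]
If $y\in F_T$ and $y_i\in(0,1)$, then $c_i\le c_T$. For $j\ne i$, we have $|\ip{x_i}{x_j}|\le\cos\phi_i\le\min\{1,c_i\}$. Hence $\mu_T=\min\{1,c_T\}$ is valid for $F_T$.

\emph{The algorithm.} In each mode, run Algorithm~\ref{alg:cell} on every triple $(\mathcal K_{s,p},F_T,\mu_T)$. Return the best set among the outputs and all independent sets with at most $r$ elements. This takes time $n^{O(r)}$.

Fix $O\in I$, and put $\gamma=\sqrt{\tau(O)/r}$. If $O$ has at most $r$ elements, then it is itself a candidate. Otherwise, let $T$ consist of $r$ elements of $O$ with the largest weights. Then $1_O\in F_T$. Also $rc_T^2\le\tau(O)$, so $\mu_T\le\min\{1,\gamma\}$. Choose $s$ as in \eqref{scale}, and choose $p$ with $z\in\mathcal K_{s,p}$. Since $\rho\sqrt{\tau(O)}=\gamma s$, Lemma~\ref{lem:solve} gives both inequalities.

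For the last assertion, use exhaustive search if $m=K$. Otherwise, take $r=\max\{1,\lceil400m\rceil\}$. Since $\tau(O)\le K\cot^2\phi_*$, we obtain
\[
10\gamma\le\frac{1-\alpha}{2\sqrt\alpha}\le\frac{1-\sqrt\alpha}{\sqrt\alpha}.
\]
Hence $(1+10\gamma)^{-2}\ge\alpha$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
\begin{IEEEproof}
Work in projection mode with the weights $c_i=\cot\phi$. Let $O$ be optimal, so that $\sum_{i\in O}c_i^2\le\tau$. The algorithm tries every $s\in\mathcal S$ and keeps the best output, so we may assume \eqref{scale}. We use the face $F=P(I)$, for which $\mu=\cos\phi$ is valid.

\emph{Part 1.} Let $w$ have at most $K$ nonzero entries. For each $i$, apply Lemma~\ref{lem:dual} with $E=\operatorname{supp}(w)\setminus\{i\}$. Since $K\le2K-2$, this gives
\begin{equation}
\|Hw\|_\infty\le\cot\phi\,\|\X w\|.
\label{sparse}
\end{equation}
Therefore
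\[
\mathcal K_0=\{w\in\mathcal A:\ \|\X w\|\le s,\ \|Hw\|_\infty\le s\cot\phi\}
\]
is an $(s,s)$-cell that contains $z$. Lemma~\ref{lem:solve}, with $\gamma=\sqrt\tau$, proves part 1.

\emph{Part 2.} We may assume that $\tau>0$ and $n\ge3$. The factorization \eqref{factor} is no longer available, so we refine $\mathcal K_0$ in stages.

First we extend \eqref{sparse} to all vectors by Maurey's sampling argument \cite{Pisier}. Given $w\ne0$, let $\hat w$ be the average of $K$ independent random vectors, each equal to $\|w\|_1\operatorname{sign}(w_i)e_i$ with probability $|w_i|/\|w\|_1$. Then $\hat w$ has at most $K$ nonzero entries, $\mathbb E\hat w=w$, and $\mathbb E\|\X\hat w\|^2\le\|\X w\|^2+\|w\|_1^2/K$. By Jensen's inequality and \eqref{sparse},
\begin{equation}
\|Hw\|_\infty^2\le\cot^2\phi\,\big(\|\X w\|^2+\|w\|_1^2/K\big)\qquad\text{for all }w.
\label{maurey}
\end{equation}

Now let $\mathcal K\subset\mathcal K_0$ be a nonempty $(s,2\rho)$-cell with anchor $w^0$. We construct a family of $(s,\rho)$-cells inside $\mathcal K$, one of which contains $z$ if $\mathcal K$ does. Put $p=1+1/\ln n$ and
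\[
U(w)=\|\X w\|^2+\frac{e^2\ln n}{K}\,\|w-w^0\|_p^2.
\]
For $1<p\le2$, the function $\|\cdot\|_p^2$ exceeds its tangent at $v$ by at least $(p-1)\|w-v\|_p^2$ at any point $w$ \cite{BCL}. For our $p$, we also have $\|\cdot\|_1\le e\|\cdot\|_p$. Suppose that $v$ minimizes $U$ over a convex set $\mathcal N$. First-order optimality and \eqref{maurey} then give, for every $w\in\mathcal N$,
\begin{equation}
U(w)-U(v)\ge\|\X(w-v)\|^2+\frac{\|w-v\|_1^2}{K}\ge\frac{\|H(w-v)\|_\infty^2}{\cot^2\phi}.
\label{progress}
\end{equation}

Build a tree of convex sets with root $\mathcal K$. At a nonempty node $\mathcal N$, compute the minimizer $v$ of $U$, and output the $(s,\rho)$-cell
\[
\{w\in\mathcal N:\ \|H(w-v)\|_\infty\le\rho\cot\phi\}.
\]
Give the node the $2n$ children
\[
\{w\in\mathcal N:\ \pm(H(w-v))_i\ge\rho\cot\phi\},\qquad i=1,\ldots,n.
\]
Each node is covered by its output cell and its children. By \eqref{progress}, we have $U\ge j\rho^2$ on every node at depth $j$.

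If $z\in\mathcal K$, then Lemma~\ref{lem:anchor} gives $\|z-w^0\|_1/\sqrt K\le4s+16\rho\sqrt\tau$. Since $\|\X z\|\le s$ and $\|\cdot\|_p\le\|\cdot\|_1$, it follows that
\[
\frac{U(z)}{\rho^2}\le D(\rho):=\frac{s^2+e^2\ln n\,(4s+16\rho\sqrt\tau)^2}{\rho^2}=O\big((s^2/\rho^2+\tau)\log n\big).
\]
No node deeper than $D(\rho)$ contains $z$. We therefore cut the tree at depth $\lfloor D(\rho)\rfloor$. It then has at most $(2n+1)^{D(\rho)}$ nodes, and one of its output cells contains $z$.

To finish, put $\gamma=\epsilon/20$. If $\cos\phi>\gamma$, then $K\le400\tau/\epsilon^2$, and exhaustive search meets the time bound. Otherwise, let $j_0\ge0$ be the least integer with $2^{-j_0}\sqrt\tau\le\gamma$. Starting from $\mathcal K_0$, refine all current cells with $\rho=2^{-j}s$, for $j=1,\ldots,j_0$.

If $j_0\ge1$, then $4^{j_0}\le1600\tau/\epsilon^2$. Hence
\[
\sum_{j=1}^{j_0}D(2^{-j}s)=O\Big(\log n\sum_{j=1}^{j_0}(4^j+\tau)\Big)
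=O\Big(\tau\big(\epsilon^{-2}+\log(2+\tau)\big)\log n\Big),
\]
which gives the stated running time. Run Algorithm~\ref{alg:cell} on every final cell. One of these cells contains $z$, so Lemma~\ref{lem:solve} gives the ratio $(1+\epsilon/2)^{-2}\ge1-\epsilon$.
\end{IEEEproof}

\end{document}
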